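# NON-LINEAR ECHO-STATE NETWORKS: A RANDOM MATRIX EQUIVALENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Gram matrix of the states of a non-linear echo-state network with $n$ neurons, driven by $T$ deterministic inputs, when $n$ and $T$ grow at the same rate. We prove that its resolvent has an explicit deterministic equivalent under a mean-field stability condition. Setting the recurrent gains to zero gives back the theorem of Louart and Couillet for feed-forward networks. With non-zero gains the neurons are dependent, and the scalar fixed-point equation of that theorem fails in general. It is replaced by an equation of the same shape whose unknown is an operator. No symmetry of the activation function is required.

***Index Terms*—** Recurrent neural networks, random matrix theory, deterministic equivalents, free probability.

## 1. INTRODUCTION

Large feed-forward networks with random weights are now well understood. Louart and Couillet [1] showed that, if $\Sigma=\sigma(WX)$ collects the outputs of $n$ neurons on $T$ deterministic inputs, then the resolvent of $\frac1T\Sigma^{\mathsf T}\Sigma$ has a deterministic equivalent governed by one scalar $\delta$. This result has since been made quantitative [2] and extended to test errors [3], to several layers [4, 5], and to the scale of individual eigenvalues [6, 7]. Each of these works needs the neurons to be independent given the preceding layer.

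Recurrent connections destroy this independence, and [1] names echo-state networks [8] as a goal for further work. Deterministic equivalents are known for linear reservoirs [9, 10]. For non-linear ones, Shen and Hu [11] proposed that the time-averaged covariance is that of a linear network driven by an effective noise, and Clark [12] derived this by the cavity method of statistical physics. Gaussian conditioning [13, 14] is rigorous, but in its usual form it describes a bounded number of time steps. We know of no published deterministic equivalent for a non-linear reservoir run for a time comparable to its size.

We prove such an equivalent here, for the weights and data allowed in [1]. It reads
$$\bar Q=\Big(\frac nT\,\tau\big[\boldsymbol\Phi(1+\delta)^{-1}\big]+\gamma I_T\Big)^{-1},\qquad \delta=\frac1T\operatorname{tr}\boldsymbol\Phi\bar Q .$$
The entries of the $T\times T$ matrix $\boldsymbol\Phi$, and $\delta$ itself, belong to an explicit algebra with trace $\tau$. Without recurrence they are numbers. The idea of treating the non-linear residual as noise comes from [11, 12]. For a general activation, we find that both the gain and the noise of the linear model must vary from one neuron to another.

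## 2. SYSTEM SETTING

The inputs $X=[x_1,\dots,x_T]\in\mathbb R^{p\times T}$ are deterministic. The matrix $W\in\mathbb R^{n\times p}$ has i.i.d. rows, and $J\in\mathbb R^{n\times n}$ has i.i.d. $\mathcal N(0,1/n)$ entries independent of $W$. Given deterministic gains $g_t\ge0$ with $g_1=0$, the states are
$$s_t=\sigma(Wx_t+g_tJs_{t-1}),\qquad t=1,\dots,T .$$
A zero gain restarts the network, and $g\equiv0$ is the model of [1]. Let $\Sigma=[s_1,\dots,s_T]$ and $U=WX$, and let $S$ be the $T\times T$ matrix with $S_{t-1,t}=g_t$ and zeros elsewhere. Then $\Sigma=\sigma(U+J\Sigma S)$.

Ridge regression of targets $Y\in\mathbb R^{q\times T}$ on the states, with penalty $\gamma>0$, has training error
$$E_{\rm train}(\gamma)=\frac{\gamma^2}{T}\operatorname{tr}Y^{\mathsf T}YQ(\gamma)^2,\qquad Q(\gamma)=\Big(\frac1T\Sigma^{\mathsf T}\Sigma+\gamma I_T\Big)^{-1}.$$

For any $n\times T$ matrix $P$, put $Q_P=(P^{\mathsf T}P+\gamma I)^{-1}$ and $G_P=I-PQ_PP^{\mathsf T}$. Then
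$$\mathbf G_P=\begin{pmatrix}I&-P\\P^{\mathsf T}&\gamma I\end{pmatrix}^{-1}=\begin{pmatrix}G_P&PQ_P\\-Q_PP^{\mathsf T}&Q_P\end{pmatrix},\qquad \|\mathbf G_P\|\le\max(1,\gamma^{-1}).\tag{1}$$
So $\mathbf G_P$ is Lipschitz in $P$ for the operator and Frobenius norms, and a change of rank $r$ in $P$ changes it by rank at most $2r$.

**Notation.** $V_t$ is a column and $V_{i\cdot}$ a row of $V$. For a vector of $\mathbb R^n$, or a diagonal matrix, $|x|_q=(\frac1n\sum_j|x_j|^q)^{1/q}$ and $|x|=|x|_2$. We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$, $\|\cdot\|_q$ for the Euclidean or operator, Frobenius, trace and $L^q$ norms, and $\odot$ for the entrywise product. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $a\prec b$ if $|a|\le n^\varepsilon b$ w.o.p. for every $\varepsilon>0$. "Bounded" means bounded independently of $n$, and all estimates are uniform in the time indices. Recall that $\|J\|\le3$ w.o.p.

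## 3. MAIN RESULTS

Throughout, $n\to\infty$ with $\kappa^{-1}\le n/T\le\kappa$ and $g_t\le\kappa$, for a constant $\kappa\ge1$. The dimension $p$ is free. The main result is Theorem 1, which concludes the derivation of Section 3.3.

### 3.1. Mean-field preliminaries

Let $u\in\mathbb R^T$ be distributed as a row of $U$.

**Assumption 1 (Input Weights and Data).** *Each moment of $u_t$ is bounded, and $\operatorname{Var}f(u)\le\kappa$ for every $1$-Lipschitz $f:\mathbb R^T\to\mathbb R$.*

For centred weights this follows from Assumptions 1 and 3 of [1]. When $g\equiv0$, centring is unnecessary: the proof then involves $u$ only through $\sigma(u)-\mathrm E\sigma(u)$, so bounded central moments suffice.

Let $\sigma$ be $\lambda$-Lipschitz, and fix a Borel version of its derivative with $|\sigma'|\le\lambda$. As is customary in physics [15], we split the recurrent field of a neuron in two. Let $\theta,\xi\in\mathbb R^T$ be centred Gaussian vectors, with $u,\theta,\xi$ independent, and set $h=u+\theta+\xi$ and
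$$m_t(y)=\mathrm E\sigma(u_t+y+\xi_t),\qquad d_t(y)=\mathrm E\sigma'(u_t+y+\xi_t),\qquad v_t=\sigma(h_t)-m_t(\theta_t).$$
Their covariances are
$$\operatorname{Cov}\theta=S^{\mathsf T}\mathrm E[m(\theta)m(\theta)^{\mathsf T}]S,\qquad \operatorname{Cov}\xi=S^{\mathsf T}\Omega S,\qquad\Omega=\mathrm E[vv^{\mathsf T}].\tag{2}$$
Since $S$ is a shift, (2) is an explicit recursion in time. The total field $\omega=\theta+\xi$ satisfies $\|\omega_t\|_2=g_t\|\sigma(h_{t-1})\|_2$. The effective gain, the residual and its covariance are
$$D_t=g_td_t(\theta_t),\qquad z_t=v_t-d_t(\theta_t)\xi_t,\qquad\Delta(\theta)=\mathrm E[zz^{\mathsf T}\mid\theta].\tag{3}$$

**Assumption 2 (Activation).** *For every $\eta>0$ there are Lipschitz functions $\varphi,\psi$, independent of $n$, such that $|\varphi|\le\lambda$, $|\sigma'-\varphi|\le\psi\le2\lambda$, and $g_t\|\psi(h_t)\|_4\le\eta$ for all $t$.*

This holds for every Lipschitz $\sigma$ when $g\equiv0$. It also holds if $\sigma'$ is uniformly continuous, and for ReLU if the $u_t$ have bounded densities. It gives
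$$\Big|\frac{\sigma(y+r)-\sigma(y)}r-\varphi(y)\Big|\le\psi(y)+C_\eta|r|.\tag{4}$$

Define $\chi_t=g_t\max\{\|\sigma'(h_t)\|_2,\ \|\sigma'(h_t)\omega_t\|_2/\|\omega_t\|_2\}$, omitting the second term if $\omega_t=0$. Then $g_t\|\sigma'(h_t)\zeta\|_2\le\chi_t$ for every standard normal $\zeta$ such that $(\zeta,\omega_t)$ is Gaussian and independent of $u$.

**Assumption 3 (Stability).** *There is $\rho\in(0,1)$ such that $\chi_{t+1}\cdots\chi_{t+k}\le\kappa\rho^k$ for all $t,k$.*

This holds if $\lambda\sup_{n,t} g_t<1$, and for arbitrary gains if the network is restarted at bounded intervals. For ReLU or $\tanh$ with centred Gaussian weights, the first term attains the maximum in $\chi_t$, by symmetry and unimodality. Assumption 3 is then a uniform version of the negative Lyapunov exponent criterion of [16, 17]. For ReLU with a constant gain it reads $g<\sqrt2$.

Assumptions 1–3 are in force from now on. We use two facts about a centred Gaussian pair $(\zeta,\tilde\zeta)$ and Lipschitz functions $f,\tilde f$. With the variances held fixed, Price's formula states that
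$$\frac{\partial\,\mathrm E[f(\zeta)\tilde f(\tilde\zeta)]}{\partial\,\mathrm E[\zeta\tilde\zeta]}=\mathrm E[f'(\zeta)\tilde f'(\tilde\zeta)].\tag{5}$$
If the two variances are equal, it follows that
$$\|f(\zeta)-f(\tilde\zeta)\|_2\le\|f'(\zeta)\|_2\,\|\zeta-\tilde\zeta\|_2.\tag{6}$$
To *rescale* a Gaussian coordinate is to give it a prescribed standard deviation, replacing it by an independent variable if it vanishes. The $L^2$ cost is the difference of the standard deviations.

**Proposition 1 (Mean-Field Bounds).** *(i) Each moment of $h_t$ is bounded, and so are $\|\Omega\|$ and $\sup_\theta\|\Delta(\theta)\|$.*

*(ii) For every $\varepsilon>0$ there is a map $\pi$ of $\{1,\dots,T\}$ into itself, with a bounded number of values, such that $\theta_t$, $m_t(\theta_t)$ and $D_t$ are within $\varepsilon$ in $L^2$ of the same variables at time $\pi(t)$.*

*Proof.* (i) The Poincaré inequality, applied to the odd extensions of the two halves of $f-f(0)$, gives $\|f(\zeta)-f(0)\|_2\le\|f'(\zeta)\|_2\|\zeta\|_2$. Hence
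$$\|\sigma(h_t)\|_2\le\|\sigma(u_t)\|_2+\chi_t\|\sigma(h_{t-1})\|_2,$$
which is bounded by Assumption 3. The Poincaré inequality in $\xi$ and Assumption 1 give
$$\Omega\preceq\mathrm E[\sigma'(h)\sigma'(h)^{\mathsf T}]\odot(S^{\mathsf T}\Omega S)+\kappa\lambda^2I .$$
The linear map acting on $\Omega$ here is order preserving and nilpotent. Iterating, $\Omega\preceq\kappa\lambda^2\operatorname{diag}(\sum_{k\ge0}\chi_t^2\cdots\chi_{t-k+1}^2)\preceq CI$. Finally, given $\theta$, the vector $z$ is centred and Lipschitz in $(u,\xi)$, so $\Delta(\theta)$ is bounded.

(ii) Equip functions with the norm $\sup_y|f(y)|/(1+y^2)$. The triples $(g_t,\|\theta_t\|_2,m_t)$ then lie in a compact set independent of $n$. Put $a_t=m_t(\theta_t)$, so that $\|\theta_t-\theta_r\|_2=\|g_ta_{t-1}-g_ra_{r-1}\|_2$. If the triples at times $t$ and $r$ are $\eta$-close, rescaling and (6) give
$$\|a_t-a_r\|_2\le\chi_t\|a_{t-1}-a_{r-1}\|_2+C\eta .$$
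Group the times according to the $\eta$-cells containing their last $L$ triples, leaving the first $L$ times alone. Within a group, $\|a_t-a_r\|_2$ and $\|\theta_t-\theta_r\|_2$ are at most $C(\rho^L+\eta)$. By Assumption 2, $D_t$ is arbitrarily close in $L^2$ to $g_t\mathrm E[\varphi(h_t)\mid\theta]$. This is a bounded, uniformly Lipschitz function of $\theta_t$, so one more finite refinement handles $D_t$. ∎

### 3.2. Concentration of measure preliminaries

This section replaces the network by one with finite memory in which $\theta$ is independent of $J$.

Let $\mathcal F$ be a $\sigma$-field independent of $J$, with respect to which $U$ is measurable. A *frame* is a matrix $F$ with a bounded number of orthonormal columns, where $F_k$ is a function of $\mathcal F$ and $JF_1,\dots,JF_{k-1}$. A vector is *computable* if it is a function of $\mathcal F$ and $JF$ for some frame $F$. By Gram–Schmidt, boundedly many computable vectors lie in the range of a common frame. In particular $J$ preserves computability. The next lemma is the conditioning technique of [13, 14].

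**Lemma 1 (Gaussian Conditioning).** *Let $F$ be a frame and $J'$ an independent copy of $J$.*

*(i) The matrix $\Gamma=\sqrt nJF$ is standard Gaussian and independent of $\mathcal F$. The matrix $\tilde J=J(I-FF^{\mathsf T})+J'FF^{\mathsf T}$ has the law of $J$ and is independent of $(\mathcal F,\Gamma)$.*

*(ii) Let $y_1,\dots,y_n$ be i.i.d. $\mathcal F$-measurable vectors of bounded dimension and moments. Let $f$ and its local Lipschitz constant have polynomial growth. Uniformly over $b_1,\dots,b_q$ in the range of $F$ with $|b_k|\prec1$, the numbers $f_j=f(y_j,(Jb_1)_j,\dots,(Jb_q)_j)$ satisfy*
$$\frac1n\sum_jf_j-\mathrm Ef(y_1,\zeta)\prec n^{-1/2},\qquad|(f_j)_j|-\|f(y_1,\zeta)\|_2\prec n^{-1/2},$$
*where $\zeta$ is centred Gaussian, independent of $y_1$, with covariance $(b_k^{\mathsf T}b_l/n)_{k,l}$.*

*Proof.* For (i), expose the vectors $JF_k$ one at a time. The restriction of $J$ to the orthogonal complement of the exposed directions remains an independent Gaussian matrix.

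For (ii), write $Jb_k=\Gamma a_k$ with $a_k=F^{\mathsf T}b_k/\sqrt n$. For deterministic $a_k$, truncate at $n^\varepsilon$ and apply Bernstein's inequality to $f$ and to $f^2$. The error for $f^2$ is $\prec n^{-1/2}\|f\|_2+n^{-1}$, which gives the second estimate. A net of polynomial size gives uniformity in the $a_k$. ∎

**Lemma 2 (Random Products).** *There is a constant $C$ such that, for every $k$, some $\vartheta_k>0$ has the following property. Let $\Lambda_1,\dots,\Lambda_k$ be deterministic diagonal matrices with $\|\Lambda_r\|\le\kappa\lambda$ and $\prod_{r\in I}|\Lambda_r|\le2\kappa\rho^{|I|}$ for every interval $I$. Then, w.o.p.,*
$$\|\Lambda'_kJ\cdots\Lambda_1'J\|\le Ck^2\rho^k$$
*for all diagonal $\Lambda_r'$ with $\|\Lambda_r'\|\le\kappa\lambda$ and $|\Lambda'_r-\Lambda_r|\le\vartheta_k$.*

*Proof.* We use [18, Theorem 2.1]. Consider a self-adjoint $d\times d$ matrix $A_0+\sum_i\zeta_iA_i$ with i.i.d. standard normal $\zeta_i$. Let $\varsigma^2=\|\sum_{i\ge1}A_i^2\|$, and let $\nu^2$ be the norm of the covariance of its entries. With probability at least $1-e^{-x^2}$, its spectrum lies within $C(\sqrt{\nu\varsigma}(\log d)^{3/4}+\nu x)$ of the spectrum of the free model, in which the $\zeta_i$ are free semicircular variables.

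First fix $\Lambda'$. For small $\vartheta_k$ it satisfies the product condition with $3\kappa$ in place of $2\kappa$. On the full Fock space, the free model of $J$ is $L_1+L_2^*$, where $L_1=n^{-1/2}(\ell_{ij})_{ij}$, $L_2=n^{-1/2}(\ell_{ji})_{ij}$, and the $\ell_{ij}$ are creation operators. For diagonal $\Lambda$,
$$\|\Lambda L_1\|=\|L_2^*\Lambda\|=|\Lambda|,\qquad L_2^*\Lambda L_1=\Lambda/n .$$
Expand a product of $l$ consecutive factors $\Lambda_r'(L_1+L_2^*)$. Up to $O_k(1/n)$, only the $l+1$ terms in which every $L_1$ precedes every $L_2^*$ remain. In each of them all but at most one $\Lambda'_r$ is paired as above, so the product has norm at most $C(l+1)\rho^l$.

Let $\mathcal N$ be the block subdiagonal matrix with blocks $\rho^{-1}\Lambda_r'J$. We have shown that $(I-\mathcal N)^{-1}=\sum_{l\le k}\mathcal N^l$ has norm at most $Ck^2$ in the free model. Apply the cited theorem to the self-adjoint dilation of $I-\mathcal N$, for which $\varsigma=O_k(1)$ and $\nu=O_k(n^{-1/2})$. It gives $\|(I-\mathcal N)^{-1}\|\le2Ck^2$ with probability $1-e^{-c_kn}$. A corner block of this inverse is $\rho^{-k}\Lambda_k'J\cdots\Lambda_1'J$.

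If $|\Lambda'_r-\Lambda_r|\le\vartheta$, at most $\vartheta n$ entries differ by more than $\sqrt\vartheta$. The admissible $\Lambda'$ therefore have a $2\sqrt\vartheta$-net in operator norm of size $\exp(Ckn\vartheta\log(1/\vartheta))$. For small $\vartheta$, a union bound and $\|J\|\le3$ conclude. ∎

**Proposition 2 (Shadowing).** *For every $\varepsilon>0$ there is $\varepsilon'>0$, independent of the sizes of the frames involved, with the following property. Let $\Sigma'$ have computable columns and satisfy, w.o.p. and for all $t$,*
$$|\sigma(U_t+g_tJ\Sigma'_{t-1})-\Sigma'_t|\le\varepsilon',\qquad\big||\Sigma_t'|-\|\sigma(h_t)\|_2\big|\le\varepsilon'.$$
*Then $\max_t|s_t-\Sigma_t'|\le\varepsilon$ w.o.p.*

*Proof.* We fix in turn a large $k$, a small $\vartheta$, the functions $\varphi,\psi$ for $\eta=\vartheta/8$, and $\varepsilon'$. Put $H'=U+J\Sigma'S$ and $\Lambda_t=g_t\operatorname{diag}\varphi(H'_t)$. For small $\varepsilon'$, Lemma 1 and rescaling give, w.o.p. and for all $y$ in the range of any given frame,
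$$\begin{gathered}|\Lambda_t|\le\chi_t+\vartheta,\qquad g_t|\psi(H_t')|\le\vartheta/2,\\ |\Lambda_tJy|\le(\chi_t+\vartheta)|y|,\qquad|Jy|_4\le2|y|.\end{gathered}\tag{7}$$

We claim that, w.o.p., all diagonal $\Lambda'_r$ with $\|\Lambda'_r\|\le\kappa\lambda$ and $|\Lambda_r'-\Lambda_r|\le\vartheta$ satisfy
$$\|\Lambda'_{t+k}J\cdots\Lambda'_{t+1}J\|\le1/2 .\tag{8}$$
Number the window $1,\dots,k$, and take a frame $F$ from which $\Lambda_1,\dots,\Lambda_k$ are computed. With $\tilde J$ as in Lemma 1, let $E=J-\tilde J=(J-J')FF^{\mathsf T}$. The product in (8) equals
$$\Lambda_k'\tilde J\cdots\Lambda_1'\tilde J+\sum_{r=1}^k\big(\Lambda_k'J\cdots\Lambda_{r+1}'J\Lambda_r'E\big)\big(\Lambda'_{r-1}\tilde J\cdots\Lambda_1'\tilde J\big).$$
Since $\tilde J$ is independent of the $\Lambda_r$, Lemma 2 bounds the products involving $\tilde J$.

For the other factors, add $J'$ to $\mathcal F$. The columns of $\Lambda_rEF$, $\Lambda_{r+1}J\Lambda_rEF$, and so on, are computable. So (7) gives $\|\Lambda_kJ\cdots\Lambda_{r+1}J\Lambda_rE\|\le C\rho^{k-r}$. Now replace the $\Lambda_l$ by the $\Lambda'_l$ one at a time, starting from the left. Each difference has $|\Lambda_l'-\Lambda_l|_4\le C\sqrt\vartheta$. It acts on a vector $Jy$ or $Ey$ with $y$ in the range of a frame, and such vectors have $|\cdot|_4$-norm at most $4|y|$. The product in (8) thus has norm at most $Ck^3\rho^k+C_k\sqrt\vartheta$, which proves the claim.

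The error $y_t=s_t-\Sigma'_t$ satisfies $y_t=\Lambda_t'Jy_{t-1}+(\sigma(H_t')-\Sigma_t')$, where $\Lambda'_t$ is $g_t$ times a diagonal matrix of difference quotients of $\sigma$. By (4) and (7), $|\Lambda_t'-\Lambda_t|\le\vartheta$ whenever $|y_{t-1}|$ is below some $\varepsilon_0>0$ that does not depend on $\varepsilon'$. If this holds up to time $t$, unrolling the recursion and using (8) gives $|y_t|\le C_k\varepsilon'$. Choose $C_k\varepsilon'\le\min(\varepsilon,\varepsilon_0)$ and argue by induction. ∎

Let $\Theta,\Theta^0,\Xi^0$ have i.i.d. rows distributed as $\theta,\theta,\xi$, independently of each other and of $(J,U)$. Let $m$ act on column $t$ through $m_t$. Define $\Theta^{\ell+1}=Jm(\Theta^\ell)S$, and define the *decoupled network*
$$V^\ell=\sigma(U+\Theta+\Xi^\ell)-m(\Theta),\qquad\Xi^{\ell+1}=JV^\ell S.\tag{9}$$
For fixed $\ell$, all these columns are computable.

**Lemma 3 (Iterates).** *For fixed $\ell$,*
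$$\tfrac1n(V_t^\ell)^{\mathsf T}V_r^\ell-\mathrm E[v_tv_r]\prec n^{-1/2},\qquad|V_t^\ell|-\|v_t\|_2\prec n^{-1/2},$$
*and $|V_t^{\ell+1}-V_t^\ell|\le C\rho^\ell$ w.o.p. The same holds for $m(\Theta^\ell)$ and $m(\theta)$ in place of $V^\ell$ and $v$.*

*Proof.* At level $0$ the rows are i.i.d. The induction step for the first two estimates follows from Lemma 1(ii), rescaling, (5) and (2). For $\ell\ge1$, Lemma 1(ii), rescaling and (6) give
$$|V_t^{\ell+1}-V_t^\ell|\le\chi_t|V_{t-1}^\ell-V_{t-1}^{\ell-1}|+o(1),$$
and we iterate. The second case is identical, because $g_t\|d_t(\theta_t)\|_2\le\chi_t$ by Jensen's inequality. ∎

With Lemma 1(ii), this shows that empirical averages over boundedly many columns of $(U,\Theta,\Xi^\ell)$, or of $\Theta^\ell$, converge to their mean-field values.

**Proposition 3 (Decoupling).** *For every $\varepsilon>0$ and all large $L$, one can couple $\Sigma$ with a copy of (9) so that the following holds w.o.p. Up to a permutation of the rows and a matrix of bounded rank, every column of $\Sigma$ is within $\varepsilon$, for $|\cdot|$, of that of $V^L$.*

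*Proof.* Take $\pi$ from Proposition 1 with a small accuracy $\varepsilon''$. Let $F$ be a frame, built from $\Theta^0$ and $J$ only, that computes the boundedly many columns $\Theta^L_{\pi(t)}$. Let $\tilde J$ be as in Lemma 1.

The empirical law of the rows of these columns approaches the corresponding marginal of $\theta$ in quadratic Wasserstein distance. So does that of an independent matrix with i.i.d. rows distributed as $\theta$. Permuting the rows of the latter optimally gives a matrix $\Theta$ with $|\Theta_{\pi(t)}-\Theta^L_{\pi(t)}|=o(1)$, and hence $|\Theta_t-\Theta_t^L|\le3\varepsilon''$ for all $t$. With $M=m(\Theta)$, Lemma 3 yields
$$|g_tJM_{t-1}-\Theta_t|\le C(\varepsilon''+\rho^L).\tag{10}$$

Run (9) with $(\tilde J,U,\Theta,\Xi^0)$. The triple $(\tilde J,U,\Xi^0)$ is independent of $F$, $\Theta$ and the permutation, and its law is invariant under relabelling the neurons. So we obtain a row permutation of a decoupled network.

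Next, $\|F^{\mathsf T}V_t^L\|=o(\sqrt n)$. Indeed, Lemma 1 applied to $\tilde J$ gives $\Xi_t^L=\Gamma a$, with $\Gamma$ standard Gaussian and independent of $(U,\Theta,F)$, and $\|a\|=\|\xi_t\|_2+o(1)$ by Lemma 3. For deterministic $a$ of norm exactly $\|\xi_t\|_2$, the entries of $\sigma(U_t+\Theta_t+\Gamma a)-M_t$ are independent and centred given $(\Theta,F)$, with bounded moments. Their inner product with a column of $F$ is therefore $\prec1$, and a net over $a$ proves the assertion. Consequently $|(J-\tilde J)V_t^L|=o(1)$.

By this, (10) and Lemma 3, the matrix $\Sigma'=M+V^L$ satisfies the two estimates of Proposition 2 with $\varepsilon'=C(\varepsilon''+\rho^L)$. Its columns are computable once $J'$ and the auxiliary matrices are added to $\mathcal F$. Finally $|M_t-M_{\pi(t)}|\le2\varepsilon''$, so $M$ is close to a matrix of bounded rank. ∎

### 3.3. Deterministic Equivalent

Let $(\mathcal A,\tau)$ be the free product of $L^\infty(\theta)$ and the tracial von Neumann algebra of a standard circular element $\mathsf c$. Call $N$ a *word* if it is a product of boundedly many factors $J$, $J^{\mathsf T}$ and $\operatorname{diag}(f(\Theta_{j\cdot}))_j$, with $f$ real and bounded. Let $\mathsf N\in\mathcal A$ be the same product of $\mathsf c$, $\mathsf c^*$ and $f(\theta)$. Voiculescu's asymptotic freeness theorem (see [19], and [20] for real matrices) states that
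$$\tfrac1n\operatorname{tr}N-\tau(\mathsf N)\to0\quad\text{in probability}.\tag{11}$$

Define $T\times T$ matrices with entries in $\mathcal A$ by
$$\mathbf R_{t,t-k}=D_t\mathsf c\,D_{t-1}\mathsf c\cdots D_{t-k+1}\mathsf c\quad(0\le k<t),\qquad\boldsymbol\Phi=\mathbf R\,\Delta(\theta)\,\mathbf R^*,\tag{12}$$
where $\mathbf R$ is lower triangular with unit diagonal. Apply Lemma 2 and (11) with the matrix size tending to infinity and $T$ fixed. This gives $\|\mathbf R_{t,t-k}\|\le Ck^2\rho^k$ for $k\ge1$, so $\mathbf R$ and $\boldsymbol\Phi$ are bounded.

Let $\tau$ act entrywise and let $\operatorname{tr}$ sum the diagonal entries. The maps
$$\mathcal S(G)=\frac nT\tau[\boldsymbol\Phi G],\qquad\mathcal D(Q)=\frac1T\operatorname{tr}\boldsymbol\Phi Q$$
preserve positivity. We consider the system
$$\bar Q^{-1}=\gamma I+\mathcal S(\bar G),\qquad\bar G^{-1}=1+\mathcal D(\bar Q),\tag{13}$$
which is an operator-valued Dyson equation of the type studied in [21].

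**Lemma 4 (Stability of the Equation).** *System (13) has a unique positive solution, and $\bar Q$ is real. Suppose that $0<Q\le\gamma^{-1}I$ and $0<G\le1$ satisfy $Q^{-1}=\gamma I+\mathcal S(G)+E$ and $G^{-1}=1+\mathcal D(Q)+\mathsf e$. Then*
$$\tfrac1T\|Q-\bar Q\|_{\rm F}^2\le C\big(\tfrac1T\|E\|_*+\tau|\mathsf e|\big).$$

*Proof.* The iterates of $Q\mapsto(\gamma I+\mathcal S((1+\mathcal D(Q))^{-1}))^{-1}$ from $Q=0$ are real, increasing and bounded by $\gamma^{-1}I$. They converge to a solution.

Put $\dot Q=Q-\bar Q$, $\dot G=G-\bar G$, $K=\dot Q\bar Q^{-1}\dot Q$ and $\mathsf k=\dot GG^{-1}\dot G$. Let $\phi$ be the positive functional on $\mathbb C^{T\times T}\otimes\mathcal A$ defined by $\phi(B\otimes x)=\frac1T\operatorname{tr}B\mathcal S(x)=\frac nT\tau(x\mathcal D(B))$. Subtracting the two systems gives
$$\tfrac1T\operatorname{tr}KQ^{-1}+\tfrac nT\tau(\mathsf k\bar G^{-1})=-2\phi(\dot Q\otimes\dot G)-\tfrac1T\operatorname{tr}\dot QE-\tfrac nT\tau(\dot G\mathsf e).$$
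Apply the Cauchy–Schwarz inequality to $\bar Q^{-1/2}\dot Q\otimes G^{1/2}$ and $\bar Q^{1/2}\otimes G^{-1/2}\dot G$:
$$-2\phi(\dot Q\otimes\dot G)\le\phi(K\otimes G)+\phi(\bar Q\otimes\mathsf k)=\tfrac1T\operatorname{tr}K(Q^{-1}-\gamma I-E)+\tfrac nT\tau(\mathsf k(\bar G^{-1}-1)).$$
Since $K,\dot Q,\dot G$ are bounded and $\mathsf k\ge0$, we get $\frac\gamma T\operatorname{tr}K\le C(\frac1T\|E\|_*+\tau|\mathsf e|)$. Now use $K\succeq\gamma\dot Q^2$. Taking $E=0$ and $\mathsf e=0$ gives uniqueness. ∎

We now show that the decoupled network nearly solves (13). Fix a large $L$, and then a small $\varepsilon$.

**Step 1: a linear model with finitely many parameters.** Write $D_t$ also for the matrix $g_t\operatorname{diag}d_t(\Theta_t)$, and put $Z_t=V_t^L-d_t(\Theta_t)\odot\Xi_t^L$. Then $V_t^L=Z_t+D_tJV_{t-1}^{L-1}$. Lemmas 2 and 3 give, w.o.p.,
$$\Big|V_t^L-\sum_{k\le L,\ k<t}D_tJ\cdots D_{t-k+1}JZ_{t-k}\Big|\le CL^2\rho^L .$$

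Take $\pi$ from Proposition 1 with accuracy $\varepsilon$. Let $\theta'_t$ be a rounding of $\theta_{\pi(t)}$ to a finite grid, with $\|\theta_t'-\theta_t\|_2\le2\varepsilon$. The vector $\theta'$ takes boundedly many values. Let $\tilde\sigma$ be $\lambda$-Lipschitz with Lipschitz derivative and $|\tilde\sigma-\sigma|\le\varepsilon$. Define
$$z'_t=\tilde\sigma(u_t+\theta'_t+\xi_t)-\tilde m_t-\tilde d_t\xi_t,\qquad\dot z_t=\tilde\sigma'(u_t+\theta_t'+\xi_t)-\tilde d_t,$$
where $\tilde m_t,\tilde d_t$ are the conditional means of the $\tilde\sigma$ and $\tilde\sigma'$ terms given $\theta$.

By Gaussian integration by parts, given $\theta$, both $z_t$ and $z'_t$ are residuals of orthogonal projections on the span of $1$ and $\xi_t$. Hence $\|z_t-z_t'\|_2\le C\varepsilon$. The matrix $\Delta'(\theta)=\mathrm E[z'z'^{\mathsf T}\mid\theta]$ is bounded, takes boundedly many values, and satisfies $\mathrm E\|\Delta-\Delta'\|_*\le C\varepsilon T$.

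Let $Z'$ be obtained by applying the formula for $z'$ to each row of $(U,\Theta,\Xi^L)$. In the sum above, replace $Z$ by $Z'$ and each $D_r$ by $D_{\pi(r)}$. Call the resulting column $\sqrt TP_t$. Lemma 1(ii) gives $|Z_t-Z_t'|\le C\varepsilon$, $|D_r-D_{\pi(r)}|_4\le C\sqrt\varepsilon$ and $|Jy|_4\le2|y|$ for computable $y$. Therefore, w.o.p.,
$$|V_t^L-\sqrt TP_t|\le CL^2\rho^L+C_L\sqrt\varepsilon .\tag{14}$$
Grouping equal products, we can write
$$P=T^{-1/2}\sum_\alpha N_\alpha Z'B_\alpha .$$
The sum has boundedly many terms, the $N_\alpha$ are words, and the $B_\alpha$ are deterministic partial shifts.

Put $\mathbf R'=\sum_\alpha B_\alpha^{\mathsf T}\otimes\mathsf N_\alpha$ and $\boldsymbol\Phi'=\mathbf R'\Delta'\mathbf R'^*$. Truncating $\mathbf R$ at lag $L$, and then replacing its bounded factors and $\Delta$ one at a time, gives
$$\tfrac1T\tau\big(\operatorname{tr}|\boldsymbol\Phi-\boldsymbol\Phi'|\big)\le CL^2\rho^L+C_L\varepsilon .\tag{15}$$

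**Step 2: removing one neuron.** Fix $i$. Define $\hat V^\ell,\hat\Xi^\ell$ as in (9), but set row $i$ of $\hat V^\ell$ to zero at each level. Compute $\hat Z$ as $Z'$, with $\hat\Xi^L$ in place of $\Xi^L$, and let $\hat z^{\mathsf T}$ be its $i$-th row. Let $\mathcal C$ be generated by $\Theta$ and the rows $j\ne i$ of $J,U,\Xi^0$. Then $\hat V^\ell$ and the other rows of $\hat Z$ are $\mathcal C$-measurable.

Part (ii) below plays the role of the hypothesis of Bai and Zhou [22]. Part (i) is what replaces the independence of the neurons.

**Proposition 4 (Trace Lemma for Dependent Neurons).** *The following limits hold in probability.*

*(i) $\|Z'-\hat Z\|/\sqrt n\to0$.*

*(ii) If $A,a,A'$ are $\mathcal C$-measurable, with $\|A\|$, $\|a\|$ and $\|A'\|_{\rm F}/\sqrt n$ tight, then*
$$\tfrac1T\hat z^{\mathsf T}A\hat z-\tfrac1T\operatorname{tr}A\Delta'(\Theta_{i\cdot})\to0,\qquad T^{-1/2}(a^{\mathsf T}+J_{i\cdot}A')\hat z\to0 .$$

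*Proof.* (i) The difference $y_t^\ell=V_t^\ell-\hat V_t^\ell$ satisfies
$$y_t^\ell=\Lambda_t^\ell Jy_{t-1}^{\ell-1}+\hat v_t^\ell e_i,\qquad y_t^0=\hat v^0_te_i .$$
Here $\Lambda_t^\ell$ is $g_t$ times a diagonal matrix of difference quotients, and $\hat v_t^\ell$ is the entry that was set to zero. Since $\hat\Xi^\ell_{it}$ is Gaussian given $\mathcal C$, all moments of $\hat v_t^\ell$ and of $\|y_t^\ell\|$ are bounded.

We show by induction that $(y_t^\ell)^{\mathsf T}V_r^\ell/\sqrt n\to0$ in probability, uniformly in $t,r$. This is clear for $\ell=0$. Assume it at level $\ell-1$, and apply Lemma 1(ii) to the computable vectors $\sqrt ny^{\ell-1}$. We obtain:

$(*)$ The columns $t,r$ of $(U,\Theta,\Xi^\ell)$, together with $\sqrt nJy_{t-1}^{\ell-1}$ and $\sqrt nJy_{r-1}^{\ell-1}$, have asymptotically the empirical averages of $(u,\theta,\xi)$ together with an *independent* centred Gaussian pair $(\zeta_t,\zeta_r)$.

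In particular $|Jy^{\ell-1}_{t-1}|_4=O_P(n^{-1/2})$. By (4), $\Lambda_t^\ell$ is within $\eta+o_P(1)$, for $|\cdot|_4$, of $g_t\operatorname{diag}\varphi(U_t+\Theta_t+\Xi_t^\ell)$. Therefore
$$(y_t^\ell)^{\mathsf T}V_r^\ell/\sqrt n=g_t\mathrm E[\varphi(h_t)v_r]\,\mathrm E\zeta_t+O_P(\eta)+o_P(1).$$
As $\mathrm E\zeta_t=0$ and $\eta$ is arbitrary, the induction is complete.

Put $\mathcal E=Z'-\hat Z$. Taylor's formula for $\tilde\sigma$ and $(*)$ at level $L$ give
$$\mathcal E_t^{\mathsf T}\mathcal E_r=g_tg_r\,\mathrm E[\dot z_t\dot z_r]\,(y_{t-1}^{L-1})^{\mathsf T}y_{r-1}^{L-1}+o_P(1).$$
By the moment bounds, the error also tends to zero in $L^2$, uniformly in $t,r$. Given $\theta$, the vector $\dot z$ is centred and Lipschitz in $(u,\xi)$, so $\mathrm E[\dot z\dot z^{\mathsf T}]$ is bounded. It follows that
$$\mathrm E\|\mathcal E\|^4\le\sum_{t,r}\mathrm E(\mathcal E_t^{\mathsf T}\mathcal E_r)^2=o(T^2).$$

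(ii) We may assume that the tight quantities are bounded, and we condition on $\mathcal C$. Write $\hat V=\hat V^{L-1}$. The field $\hat\xi=(J_{i\cdot}\hat VS)^{\mathsf T}$ is Gaussian with covariance $K=S^{\mathsf T}\hat V^{\mathsf T}\hat VS/n$, and is independent of $U_{i\cdot}$. Let $K_0=S^{\mathsf T}\Omega S$. By Lemma 3 and $\|y_t^\ell\|\prec1$, the entries of $K-K_0$ and the differences of the standard deviations are $\prec n^{-1/2}$. So $\|K\|\prec\sqrt n$, and Lipschitz functions of $(U_{i\cdot},\hat\xi)$ have variance $\prec\sqrt n$.

Rescale $\hat\xi$ so that $K$ and $K_0$ have the same diagonal. This preserves these bounds and changes $\mathrm E[\hat z\hat z^{\mathsf T}]$ by $o(T)$ in trace norm. Formula (5) now gives
$$\mathrm E[\hat z\hat z^{\mathsf T}]-\Delta'(\Theta_{i\cdot})=(K-K_0)\odot\int_0^1\mathrm E_s[\dot z\dot z^{\mathsf T}]\,ds,$$
where under $\mathrm E_s$ the field has covariance $sK+(1-s)K_0$. Under each $\mathrm E_s$ the vector $\dot z$ is centred. The integral therefore has trace $O(T)$ and norm $\prec\sqrt n$, hence Frobenius norm $\prec n^{3/4}$. The right-hand side has Frobenius norm $\prec n^{1/4}$ and trace norm $\prec n^{3/4}$.

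Returning to the original field, we have $\|\mathrm E[\hat z\hat z^{\mathsf T}]-\Delta'(\Theta_{i\cdot})\|_*=o(T)$. For $A\succeq0$, the variance bound for $\|A^{1/2}\hat z\|$ gives the first limit, and linearity gives it for all $A$. Also $\|\mathrm E[\hat z\hat z^{\mathsf T}]\|=o(T)$, which handles the term in $a$.

For the last term, put $x=\sqrt nJ_{i\cdot}^{\mathsf T}$ and $f(x)=A'\hat z/\sqrt{nT}$. Gaussian integration by parts gives
$$\mathrm E(x^{\mathsf T}f-\operatorname{div}f)^2\le\mathrm E\|f\|^2+\mathrm E\|\nabla f\|_{\rm F}^2\le\frac CT\big(\|\mathrm E[\hat z\hat z^{\mathsf T}]\|+\|K\|\big)\to0,$$
because $\nabla f=A'\operatorname{diag}(\dot z)S^{\mathsf T}\hat V^{\mathsf T}/(n\sqrt T)$, with $\dot z$ evaluated at $\hat\xi$. Moreover $\operatorname{div}f=b^{\mathsf T}\dot z$, where $b_t=(\hat VS)_t^{\mathsf T}A'_t/(n\sqrt T)$ and $\|b\|^2\le C/T$. The vector $\dot z$ has means $o(1)$ and covariance of norm $\prec\sqrt n$. Hence $\operatorname{div}f\to0$. ∎

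**Step 3: the resolvent identity.** Call a vector *passive* if it is a bounded-length linear combination, with tight random coefficients, of vectors $a+A'^{\mathsf T}J_{i\cdot}^{\mathsf T}$ as in Proposition 4(ii). Call a matrix passive if it is the sum of a $\mathcal C$-measurable matrix of tight norm and boundedly many outer products of passive vectors. Products of passive objects are passive, and words are passive. By Proposition 4, $x^{\mathsf T}\hat z/\sqrt T\to0$ for every passive vector $x$, and the trace lemma holds for passive matrices.

Let $\hat P$ be $P$ with $\hat Z$ in place of $Z'$, so that $\|P-\hat P\|\to0$ in probability. Write
$$\hat P=P_0+E,\qquad E=T^{-1/2}\sum_\alpha N_\alpha e_i\hat z^{\mathsf T}B_\alpha .$$
Let $P^\circ$ be $P_0$ with row $i$ of $J$ set to zero in every $N_\alpha$. It is $\mathcal C$-measurable. By telescoping, $P_0-P^\circ$ is a sum of boundedly many terms $xJ_{i\cdot}A'$, with $x$ passive and $A'$ being $\mathcal C$-measurable. Here $\|A'\|_{\rm F}/\sqrt n$ is tight because $\|\hat Z\|_{\rm F}/n$ is. Expanding the resolvent to second order and using (1) shows that $\mathbf G_{P_0}$ is passive.

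The upper right block of the resolvent identity is
$$\hat PQ_{\hat P}=P_0Q_{P_0}+G_{\hat P}EQ_{P_0}-\hat PQ_{\hat P}E^{\mathsf T}P_0Q_{P_0}.$$
Multiply it by $e_i^{\mathsf T}N$ on the left and $A\hat z/\sqrt T$ on the right, where $N$ is a word and $A$ is deterministic and bounded. The first and third terms tend to zero, since each contains the product of $\hat z/\sqrt T$ with a passive vector. The trace lemma applies to the second term. Also, $Q_{P_0}-Q_{\hat P}$ has bounded rank. Removing the hats by Proposition 4(i), we obtain
$$T^{-1/2}(NPQ_PAZ'^{\mathsf T})_{ii}=\sum_\alpha(NG_PN_\alpha)_{ii}\,\tfrac1T\operatorname{tr}B_\alpha Q_PA\Delta'(\Theta_{i\cdot})+o_P(1).\tag{16}$$
The error is bounded in $L^2$ and its law does not depend on $i$. So (16) may be averaged over $i$.

**Step 4: closing the equation.** Let $\mathcal S',\mathcal D'$ be the maps associated with $\boldsymbol\Phi'$. Let $\mathcal S_n,\mathcal D_n$ be their matrix versions, in which $\mathsf N_\alpha$, $\Delta'(\theta)$ and $\tau$ are replaced by $N_\alpha$, the diagonal family $\Delta'(\Theta_{j\cdot})$ and $\frac1n\operatorname{tr}$.

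Expand $P^{\mathsf T}$ in the identities $P^{\mathsf T}PQ_P=I-\gamma Q_P$ and $PQ_PP^{\mathsf T}=I-G_P$. Apply the average of (16) with the pair $(N_\alpha^{\mathsf T},AB_\alpha^{\mathsf T})$ in the first, and with $(N_\alpha^{\mathsf T}N,B_\alpha^{\mathsf T})$ in the second. In probability,
$$\tfrac1T\operatorname{tr}A\big[(\gamma I+\mathcal S_n(G_P))Q_P-I\big]\to0,\qquad\tfrac1n\operatorname{tr}N\big[G_P(I+\mathcal D_n(Q_P))-I\big]\to0.\tag{17}$$

Since $\Delta'$ takes boundedly many values, $\mathcal S_n(G_P)$ is a combination of boundedly many bounded deterministic matrices. Likewise $\mathcal D_n(Q_P)$ is a combination of boundedly many words. Both are non-negative and their coefficients are bounded w.o.p. We may therefore insert polynomials in these matrices into the test matrices of (17), and by uniform approximation we may insert the inverses of $\gamma I+\mathcal S_n(G_P)$ and $I+\mathcal D_n(Q_P)$.

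Put $G_\star=(1+\mathcal D'(Q_P))^{-1}$ and $Q_\star=(\gamma I+\mathcal S'(G_\star))^{-1}$. The second limit in (17), with (11), gives $\frac1n\operatorname{tr}NG_P-\tau(\mathsf NG_\star)\to0$. Hence $\|\mathcal S_n(G_P)-\mathcal S'(G_\star)\|\to0$. The first limit then gives $\frac1T\operatorname{tr}A(Q_P-Q_\star)\to0$, and so $\|\mathcal D'(Q_P)-\mathcal D'(Q_\star)\|\to0$.

Thus $(Q_\star,G_\star)$ solves (13) up to residuals controlled by (15), and Lemma 4 gives
$$\tfrac1T\|Q_\star-\bar Q\|_{\rm F}^2\le CL^2\rho^L+C_L\varepsilon+o_P(1).$$
Combine this with (1) and (14), and let $\varepsilon\to0$. For every $\eta>0$ and all large $L$, the quantity
$$f=\tfrac1T\operatorname{tr}A(Q_{V^L/\sqrt T}-\bar Q)$$
satisfies $\mathbb P(|f|>\eta)\to0$.

**Step 5: almost sure convergence.** The variable $f$ is a function of the $n$ i.i.d. rows of $(J,U,\Theta,\Xi^0)$. Let $\mathcal G$ be the event that $\|J\|\le3$ and $|V_t^\ell|_4\le C$ for all $t$ and all $\ell\le L$. It holds w.o.p. If two configurations in $\mathcal G$ differ in at most $an$ rows, induction on $\ell$ shows that their columns $V_t^L$ differ by at most $C_La^{1/4}$.

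The set $\mathcal G\cap\{|f|\le\eta\}$ has probability at least $1/2$ for large $n$. By concentration of product measures [23], its Hamming neighbourhood of radius $an$ has probability at least $1-2e^{-a^2n/8}$ for large $n$. Taking $a$ small gives $|f|\le2\eta$ w.o.p. Proposition 3 and (1) transfer this bound to $\Sigma$, with $3\eta$ in place of $2\eta$. The Borel–Cantelli lemma completes the proof of the main result.

**Theorem 1 (Deterministic Equivalent).** *Let Assumptions 1–3 hold, let $\gamma>0$, and let $A\in\mathbb R^{T\times T}$ be deterministic and bounded. Then, almost surely,*
$$\frac1T\operatorname{tr}A\big(Q(\gamma)-\bar Q(\gamma)\big)\to0,\qquad\bar Q(\gamma)=\Big(\frac nT\tau\big[\boldsymbol\Phi(1+\delta)^{-1}\big]+\gamma I_T\Big)^{-1},$$
*where $\boldsymbol\Phi$ is given by (2), (3) and (12), and $\delta\in\mathcal A$ is the unique non-negative solution of $\delta=\frac1T\operatorname{tr}\boldsymbol\Phi\bar Q(\gamma)$.*

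### 3.4. Neural Network Performance

**The feed-forward case.** If $g\equiv0$, then $\boldsymbol\Phi=\Omega$ and $\delta$ is a number. This is the equation of [1, Theorem 1], except that [1] uses $\mathrm E[\sigma(u)\sigma(u)^{\mathsf T}]$, a rank-one perturbation of $\Omega$. In both cases $x=(1+\delta)^{-1}$ solves
$$x+\tfrac1n\operatorname{tr}(I-\gamma\bar Q)=1 .$$
The trace term increases with $x$ and moves by at most $1/n$ under the perturbation. The two values of $x$ thus differ by at most $1/n$, and the two equivalents differ by $O(1)$ in trace norm. Theorem 1 therefore contains the theorem of [1].

**Failure of the scalar equation.** Let $\bar Q_0$ solve the scalar equation with the covariance $\tau[\boldsymbol\Phi]$, and put $\mathsf a=\frac1T\operatorname{tr}\boldsymbol\Phi$. Expanding (13) for large $\gamma$ gives, uniformly in $n$,
$$\tfrac1T\operatorname{tr}(\bar Q-\bar Q_0)=\frac n{T\gamma^3}\big(\tau(\mathsf a^2)-\tau(\mathsf a)^2\big)+O(\gamma^{-4}).$$

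For example, take $u\sim\mathcal N(0,I_T)$, $T$ even, and gains $0,g,0,g,\dots$. All even coordinates of $\theta$ then coincide, and $\tau[\boldsymbol\Phi]=\Omega$. With $\varpi=\operatorname{Var}(\sigma(h_2)\mid\theta)$, formula (12) gives
$$2\mathsf a=\Omega_{11}+\varpi+\Omega_{11}D_2(\mathsf c\mathsf c^*-1)D_2 .$$
By freeness,
$$4\big(\tau(\mathsf a^2)-\tau(\mathsf a)^2\big)=\operatorname{Var}\varpi+\Omega_{11}^2(\mathrm ED_2^2)^2 .$$
For ReLU and any $g>0$, both terms are positive, so the scalar equation is wrong at leading order. The second term comes from the mixing of neurons by $J$. The first comes from the differences between neurons created by $\theta$.

**Proposition 5 (Training Error).** *Under Assumptions 1–3, let $\|Y\|\le\kappa$ and $\bar f(\gamma)=\frac1T\operatorname{tr}Y^{\mathsf T}Y\bar Q(\gamma)$. For every $s>0$, almost surely,*
$$\limsup_n\Big|E_{\rm train}(\gamma)-\gamma^2\,\frac{\bar f(\gamma)-\bar f(\gamma+s)}s\Big|\le\frac{\kappa^2s}\gamma .$$

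*Proof.* Let $f(\gamma)=\frac1T\operatorname{tr}Y^{\mathsf T}YQ(\gamma)$. Then $E_{\rm train}=-\gamma^2f'$ and $0\le f''\le2\kappa^2/\gamma^3$. Apply Theorem 1 at $\gamma$ and at $\gamma+s$. ∎

This covers memory tasks in which the targets are delayed copies of high-dimensional inputs, normalised to have bounded operator norm.

## 4. CONCLUDING REMARKS

The deterministic equivalent of [1] does not require independent neurons. It is enough that removing one neuron changes the non-linear residual of the others by a matrix of negligible operator norm. In a stable echo-state network this property holds, and the whole effect of recurrence is carried by the operator-valued covariance (12).

The theorem gives no rate of convergence and concerns normalised traces only. In the feed-forward case, sharper statements are available [2, 6, 7]. Extending Theorem 1 to bilinear forms $a^{\mathsf T}Qb$, as needed for scalar targets and their test errors, would require a quantitative form of Proposition 4. Non-Gaussian recurrent weights and the chaotic phase are also outside the present proof.
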